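# Redundancy separates the Dantzig selector from the lasso

Claude

*Autonomous unpublished manuscript*

**Summary.** On certain designs of full column rank the lasso and the Dantzig selector have the same coefficient path for every response. We ask whether this can happen in the setting for which the Dantzig selector was introduced, where there are more predictors $p$ than observations $n$ and the design is a restricted isometry of order $k$. It can, but only barely. Once $k$ exceeds a power of $\log p$, identical paths force $p\le(1+C/k)n$, and there are designs with identical paths and $p\ge(1+c/k)n$. More generally, on every restricted isometry with $p>n$ there is a response for which the $L_1$-norm of the lasso exceeds that of the Dantzig selector by a factor of at least $c\sqrt k\min\{(1-n/p)^{1/2},(\log p)^{-C}\}$. The first term is sharp up to a constant and the second up to the logarithm. We also characterize the designs, of any dimensions, on which the two methods always agree.

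*Keywords*: Dantzig selector; Irrepresentable condition; Lasso; Null space property; Restricted isometry

## 1. Introduction

Let
$$Y=X\beta+\varepsilon,\tag{1}$$
where $X=(x_1,\dots,x_p)$ is an $n\times p$ matrix with columns of unit length and $p\ge2$. For a tuning parameter $\lambda>0$, the Dantzig selector $\hat\beta_D$ (Candes and Tao, 2007) solves
$$\min\|b\|_1\quad\text{subject to }\|X^T(Y-Xb)\|_\infty\le\lambda,\tag{2}$$
and the lasso $\hat\beta_L$ (Tibshirani, 1996) minimizes $\frac12\|Y-Xb\|_2^2+\lambda\|b\|_1$. The theory for problem (2) is aimed at $p>n$. It rests on the uniform uncertainty principle, which includes the restricted isometry condition
$$(1-\delta)\|b\|_2^2\le\|Xb\|_2^2\le(1+\delta)\|b\|_2^2\quad\text{for all $b$ with at most $k$ non-zero components}.\tag{3}$$
Here $1\le k\le p$, and $\delta\in(0,1)$ is arbitrary but fixed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\delta$ and may change from line to line.

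James *et al.* (2009) gave conditions under which $\hat\beta_L=\hat\beta_D$ at a given point of the path, and used them to carry the bounds of Candes and Tao over to the lasso. Asif and Romberg (2010) studied related conditions. Equality for *every* response is known when $(X^TX)^{-1}$ is diagonally dominant (Meinshausen *et al.*, 2007) and when the predictors have a common non-negative correlation (James *et al.*, 2009). Both cases require $p\le n$. James *et al.* pointed out that their conditions carry no such restriction. This raises a question: can a design with $p>n$ satisfy condition (3) and also make the two methods identical? Results on approximate equivalence (Bickel *et al.*, 2009; Zhang, 2009) give upper bounds on the errors and do not address it.

The lasso is feasible for problem (2), so $\|\hat\beta_D\|_1\le\|\hat\beta_L\|_1$. Both norms are well defined even when the solutions are not unique. We therefore measure the gap between the methods, and the redundancy of the design, by
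$$\kappa(X)=\sup_{Y,\ 0<\lambda<\|X^TY\|_\infty}\frac{\|\hat\beta_L\|_1}{\|\hat\beta_D\|_1},\qquad \eta=1-\frac{\operatorname{rank}(X)}p\ \ge\ 1-\frac np .$$
Thus $\kappa(X)=1$ exactly when every lasso solution is a Dantzig selector solution.

Our main contribution is the inequality
$$\kappa(X)\ge c\sqrt k\,\min\{\sqrt\eta,\ (\log p)^{-C}\},\tag{4}$$
valid for every design that satisfies condition (3), together with designs showing that it is essentially best possible. So, on a redundant design, the assumption that gives both methods their guarantees also forces them apart.

As an example, suppose that $p\ge2n$ and that all pairwise correlations are at most $1/(2k)$ in absolute value. The conditions of James *et al.* then hold on every model with at most $k$ variables. Nevertheless, inequality (4) shows that for some response the two norms differ by a factor of $\sqrt k$, up to logarithms. The obstruction therefore lies in models with more than $k$ variables, about which condition (3) says nothing directly. It is present as soon as $k$ is a power of $\log p$. This is far below the order $\sqrt n$ at which incoherence-type conditions are known to break down (Juditsky and Nemirovski, 2011).

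Section 2 characterizes the designs with $\kappa(X)=1$ and gives examples with $p>n$. Section 3 contains the lower bound, the matching constructions and a consequence for error bounds. Section 4 is a short discussion, and the proofs are in the appendices.

## 2. Designs with identical paths

Write $G=X^TX$. We do not require centred columns. Any of our examples can be centred, without changing $G$, at the cost of one additional row.

### 2.1. A characterization

Let $\mathcal P=\{w:\|X^Tw\|_\infty\le1\}$. A *model* is a non-empty set of signed columns of the form $I=\{\pm x_j:\pm x_j^Tw=1\}$ for some $w\in\mathcal P$. These are the signed active sets that can occur on a lasso path. Let $X_I$ be the matrix of these signed columns, and let $w_I$ be the shortest solution of $X_I^Tw=\mathbf 1$.

*Theorem 1.* For any design the following statements are equivalent:

(a) $\kappa(X)=1$;

(b) for every model $I$, $w_I=X_Iu$ for some $u\ge0$;

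(c) for every model $I$, $\|X^Tw_I\|_\infty\le1$.

Suppose in addition that, for every model, $X_I$ has full column rank, $u>0$ and $|x_j^Tw_I|<1$ for the variables outside the model. Then both estimators are unique, and they are equal for all $Y$ and $\lambda$.

Statements (b) and (c) are the two halves of condition (8) of James *et al.* (2009). When $X_I$ has full column rank, the first says that no lasso coefficient moves towards 0 as $\lambda$ decreases, and the second is the irrepresentable condition. Theorem 1 shows that either half, imposed on all models, implies the other.

Geometrically, statement (c) says that $\mathcal P$ is *perfectly centred* in a non-strict sense. The equivalence of (b) and (c) is a version of a known duality for such polytopes (Broadie, 1985; Fukuda and Weibel, 2007; Dobbins, 2017).

If $X$ has full column rank, every signed subset of the variables is a model. On models with all $p$ variables, statement (b) is weak diagonal dominance of $G^{-1}$, and this property passes to smaller models by taking Schur complements; compare Duan *et al.* (2012). Hence the non-strict form of the condition of Meinshausen *et al.* (2007) is necessary as well as sufficient. For a common correlation $\rho\in(-1/(p-1),1)$ it reads $\rho\ge-1/(2p-3)$.

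### 2.2. Examples with more predictors than observations

Agreement is thus lost as $\rho$ falls below $-1/(2p-3)$. It returns at the singular end point $\rho=-1/(p-1)$.

*Theorem 2.* Let $m\ge3$ be odd. Suppose that the predictors form mutually orthogonal groups of size $m$, with correlation $-1/(m-1)$ within each group. Then the lasso and the Dantzig selector are unique and equal for all $Y$ and $\lambda$.

Each group has rank $m-1$, so we may take $n=p(m-1)/m$. The Gram matrix of $j$ columns from one group has eigenvalues between $1-(j-1)/(m-1)$ and $1+1/(m-1)$. If $m$ is the smallest odd integer that is at least $1+k/\delta$, then condition (3) holds and
$$p\ge\Bigl(1+\frac{\delta}{3k}\Bigr)n.\tag{5}$$

## 3. The gap under restricted isometry

### 3.1. A lower bound

*Theorem 3.* Suppose that $X$ satisfies condition (3), and let $\lambda>0$. There are a vector $\beta$ with one non-zero component and $\|\beta\|_1\le\lambda$, and an error vector with $\|X^T\varepsilon\|_\infty\le\lambda$, such that in model (1)
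$$\|\hat\beta_D\|_1\le\lambda\qquad\text{and}\qquad\|\hat\beta_L\|_1\ge c\lambda\sqrt k\,\min\{\sqrt\eta,\ (\log p)^{-C}\}.$$
In particular, inequality (4) holds.

Nothing is assumed beyond condition (3). The design need not be random, individual correlations may be of constant size, and the largest eigenvalue of $G$ is unrestricted. Both norms are continuous in $Y$, so the gap persists on an open set of responses.

Setting $\kappa(X)=1$ in inequality (4) answers our question.

*Corollary 1.* Suppose that $X$ satisfies condition (3) with $k\ge(C\log p)^C$, and that any one of statements (a)–(c) in theorem 1 holds. Then
$$p\le(1+C/k)\,n.$$

By inequality (5), the order $1/k$ cannot be improved.

The proof of theorem 3 turns on a feedback between the two estimators. If they are always close, then regressing a predictor on any set with the null space property gives coefficients of small $L_1$-norm. We show that, as a result, a random set that has the null space property with some margin must have it with a better margin. The density of the set can therefore be raised continuously, until it contains a fixed fraction of all the predictors. Regressions on such large sets then bound the dimension of the null space.

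### 3.2. Sharpness

*Theorem 4.* Let $k\ge1$.

(a) For each $\eta_0\in(0,\delta/3]$ there are designs satisfying condition (3) with $\eta_0\le\eta\le2\eta_0$ and $\kappa(X)\le C\{1+\sqrt{k\eta}\}$. Here $p$ may be any multiple of a certain integer $m\le C(k+1/\eta_0)$.

(b) For each integer $\ell\ge2$ there are arbitrarily large designs satisfying condition (3) with $p=\ell n$ and $\kappa(X)\le C'\sqrt k$, where $C'$ depends only on $\delta$ and $\ell$.

Thus $\max\{1,\sqrt{k\eta}\}$ is the exact order of the unavoidable gap when $\eta\le(\log p)^{-2C}$. When $p$ is a fixed multiple of $n$, the order is $\sqrt k$ up to a power of $\log p$.

### 3.3. Transferring error bounds

Bounds for the Dantzig selector are proved on the event $\|X^T\varepsilon\|_\infty\le\lambda$. The data in theorem 3 lie in this event and have a single true predictor. For these data $\|\hat\beta_D-\beta\|_1\le2\lambda$, whereas for $p\ge2n$
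$$\|\hat\beta_L-\beta\|_1\ge\lambda\{c\sqrt k(\log p)^{-C}-1\}.$$
So, for $p\ge2n$ and $k$ large compared with $(\log p)^{2C}$, no restricted isometry allows the $L_1$-bound to pass to the lasso with the same tuning parameter on the same event. This is consistent with the lasso bounds of Bickel *et al.* (2009), which use the smaller event $\|X^T\varepsilon\|_\infty\le\lambda/2$. It shows that, for deterministic bounds of this kind, some such margin is needed on every one of these designs.

## 4. Discussion

Identical paths are compatible with $p>n$ and restricted isometry. Once $k$ exceeds a power of $\log p$, however, they allow only about one surplus predictor for every $k$ observations. Beyond that point the gap between the methods must grow as the square root of the redundancy, until it is within logarithmic factors of $\sqrt k$.

Our results concern the least favourable response for each design, and so they do not conflict with the close agreement that James *et al.* (2009) observed on simulated data. We have not determined whether the logarithms in theorem 3 and corollary 1 can be removed. In particular, it remains open whether identical paths are possible with $p/n$ unbounded when $k$ is a large constant.

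## Appendix A: Proof of theorem 1

*(a) implies (b).* Let $I$ be the model defined by $w\in\mathcal P$. Take $\lambda=1$ and $Y=w+X_I\mathbf 1$. The vector $b$ with components $\pm1$ given by the signs in $I$, and 0 elsewhere, has residual $w$ and so is a lasso solution. By (a) it solves problem (2). Linear programming duality gives multipliers $u\ge0$ for the active constraints such that $X^TX_Iu$ is a subgradient of the $L_1$-norm at $b$. In particular $X_I^TX_Iu=\mathbf 1$, so $X_Iu=w_I$.

*(b) implies (c).* Let $w^*$ be the shortest point of $\mathcal F=\{w\in\mathcal P:X_I^Tw=\mathbf 1\}$, and let $J\supseteq I$ be its model. Near $w^*$ the affine space $\{w:X_J^Tw=\mathbf 1\}$ lies in $\mathcal F$. Hence $w^*=w_J=X_Ju$ with $u\ge0$.

For $w\in\mathcal F$ it follows that $w^Tw^*\le\mathbf 1^Tu=\|w^*\|_2^2$, and minimality of $w^*$ gives the reverse inequality. Thus $w^*$ is orthogonal to $\mathcal F-w^*$. Since $I$ is a model, $\mathcal F$ contains a relatively open subset of $\{w:X_I^Tw=\mathbf 1\}$. Therefore $w_I=w^*\in\mathcal P$.

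*(c) implies (b).* Let $w$ define $I$, and let $y$ be the shortest point in the convex hull of $I$. Then $y\ne0$ because $y^Tw=1$. Put $J=\{x\in I:x^Ty=\|y\|_2^2\}$. The point $y$ lies in the convex hull of $J$, so $w_J=y/\|y\|_2^2$, and $x^Tw_J>1$ for $x\in I\setminus J$.

For small $t>0$ the point $w-t(w_J-w)$ lies in $\mathcal P$ and has model $J$. Statement (c) therefore applies to $J$, and it forces $J=I$. Hence $w_I=y/\|y\|_2^2$ is a non-negative combination of the members of $I$.

*(b) and (c) imply (a).* If $\lambda\ge\|X^TY\|_\infty$, both estimators are 0. Otherwise, let $I$ be the model defined by $(Y-X\hat\beta_L)/\lambda$. Any $b$ that is feasible for problem (2) satisfies
$$u^TX_I^T(Y-Xb)\le\lambda\mathbf 1^Tu=u^TX_I^T(Y-X\hat\beta_L).$$
Consequently
$$\|\hat\beta_L\|_1=w_I^TX\hat\beta_L\le w_I^TXb\le\|b\|_1,$$
which proves (a). Under the additional assumptions, equality forces $b$ to be supported on the model and $X_I^T(Y-Xb)=\lambda\mathbf 1$. These conditions determine $b$, so $b=\hat\beta_L$.

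## Appendix B: Proof of theorem 2

Both problems separate over orthogonal groups, so consider one group. Then $G=\frac m{m-1}(I_m-\mathbf 1\mathbf 1^T/m)$, and $X^Tw$ ranges over the vectors with sum 0.

Suppose that a model has $a_+$ positive signs and $a_-$ negative signs, and omits $a_0$ variables. Since $m$ is odd, $a_0\ge1$, so $X_I$ has full column rank. For a point $w$ defining the model, the omitted components of $X^Tw$ lie in $(-1,1)$. So does their mean, $t=(a_--a_+)/a_0$.

Let $\xi$ equal the signs on the model and $t$ elsewhere, and put $b=\frac{m-1}m(\xi-t\mathbf 1)$. Then $b$ is supported on the model and $Gb=\xi$, so $w_I=Xb$. The components of $u$ are $\frac{m-1}m(1\mp t)>0$, and $|x_j^Tw_I|=|t|<1$ outside the model. The last part of theorem 1 applies.

## Appendix C: Proof of theorem 3

If $\eta=0$, take $\beta=\lambda e_1$ and $\varepsilon=0$. From now on $\eta>0$. Let $V$ be the row space of $X$ and $N$ the orthogonal projection onto its null space. The diagonal entries of $N$ have mean $\eta$.

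We use two standard consequences of condition (3). First, if $\|y\|_2\le1$ and $J$ indexes the $k$ components of $X^Ty$ that are largest in absolute value, then
$$\sum_{i\in J}(x_i^Ty)^2\le2,\qquad |x_i^Ty|\le\sqrt{2/k}\quad(i\notin J).\tag{6}$$
Second, for every $b\in\mathbb R^p$,
$$\|b\|_2\le C\bigl(\|Xb\|_2+\|b\|_1/\sqrt k\bigr).\tag{7}$$
To obtain inequality (7), split $b$ into blocks of $k$ components in decreasing order of magnitude. The $L_2$-norms of all blocks but the first sum to at most $\|b\|_1/\sqrt k$, and condition (3) applies to each block.

For an index set $U$ define the null space constant
$$\nu(U)=\max\{\|z_U\|_1:Xz=0,\ \|z\|_1=1\}.$$
It is monotone and subadditive in $U$, and $X_U$ has full column rank if $\nu(U)<1$. In that case let $R^U_j=(R^U_{ji})_i$ be the coefficient vector in the least squares regression of $x_j$ on $X_U$, extended by zeros. Put
$$M=\max\bigl[1,\ \max\{\|R_j^U\|_1:\nu(U)\le3/8,\ 1\le j\le p\}\bigr].$$
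The norms $\|R_j^U\|_1$ are those in the exact recovery condition of Tropp (2004). There is no limit here on the size of $U$.

*Lemma 1.* There are $\beta$ and $\varepsilon$ of the form described in theorem 3 for which $\|\hat\beta_D\|_1\le\lambda$ and $\|\hat\beta_L\|_1\ge2\lambda M/5$.

It remains to bound $M$ from below. Let $T$ contain each index independently with probability $q$, and put $f(q)=E\,\nu(T)$. Let $\zeta_i=\sigma_i1_{\{i\in T\}}$, where the $\sigma_i$ are independent fair signs.

We use the contraction principle in the form $E\sup_a\sum_i\sigma_i|a_i|\le E\sup_a\sum_i\sigma_ia_i$, valid for any bounded set of vectors $a$ (Boucheron *et al.*, 2013, chapter 11). Together with symmetrization it gives
$$f(q)\le q+2E\sup_z\sum_i\zeta_i|z_i|\le q+2E\sup_z\zeta^Tz\le q+2E\min_{v\in V}\|\zeta-v\|_\infty,\tag{8}$$
where $z$ ranges over the null vectors with $\|z\|_1=1$.

*Lemma 2.* There is a constant $C_1$, depending only on $\delta$, such that the following holds with $L=(C_1\log p)^{C_1}$. Suppose that $k\ge L$, and that $H$ is a $p\times p$ matrix with columns in $V$ satisfying
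$$\max_{i,j}|H_{ji}-G_{ji}|\le1/L,\qquad q\max_j\sum_iH_{ji}^2\le1/L.$$
Then $f(q)\le1/10$.

Let $C_2$ be a large constant. If $M>\sqrt k/(C_2L^3)$, theorem 3 follows from lemma 1. We therefore assume that
$$M\le\sqrt k/(C_2L^3),\tag{9}$$
and we shall prove that $\eta\le CM^2/k$. None of the constants below depends on $C_2$.

Since $M\ge1$, assumption (9) gives $k\ge C_2^2L^6$. By inequality (7), $\nu(S)\le C\sqrt{|S|/k}$. Hence there is an integer $s$, with $ck\le s<p$, such that $\nu(S)\le1/8$ whenever $|S|\le s+1$.

Let $\Pi_U$ be the projection onto the span of $X_U$, and let $\Gamma^U=X^T(I_n-\Pi_U)X$ be the matrix of partial covariances. Let $\mathcal G$ be the event $\{\nu(T)\le1/4\}$. If $f(q)\le1/8$, Markov's inequality gives $P(\mathcal G)\ge1/2$.

*Lemma 3.* Assume inequality (9), and let $0<q\le1/4$.

(a) If $|S|\le s$, then $\sum_iE(1_{\mathcal G}|\Gamma^{T\cup S}_{ji}|)\le M/q$ for every $j$.

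(b) If $f(q)\le1/8$, then $N_{jj}\le CM^2/(q^2k)$ for every $j$.

We finish the proof in two steps and then prove the lemmas.

*Step 1: raising the density to $c/L^2$.* Suppose that $0<q\le1/4$ and $f(q)\le1/8$. The symmetric matrix $H=E(\Gamma^T\mid\mathcal G)$ has columns in $V$; we check the conditions of lemma 2. Here and below, the superscript in $\Gamma^T$ and $R^T$ is the set $T$.

On $\mathcal G$, inequalities (7) and (9) give $\|R^T_j\|_2\le C$. Apply expression (6) to $y=x_j$, with the corresponding set $J$. On $\mathcal G$ this yields
$$\|\Pi_Tx_j\|_2^2=\sum_{i\in T}R^T_{ji}G_{ji}\le C\Bigl(\sum_{i\in T\cap J}G_{ji}^2\Bigr)^{1/2}+M\sqrt{2/k}.$$
The sum in parentheses has expectation at most $2q$, and so conditional expectation at most $4q$. The matrix $G-H$ is positive semidefinite with diagonal entries $E(\|\Pi_Tx_j\|_2^2\mid\mathcal G)$. Hence
$$\max_{i,j}|H_{ji}-G_{ji}|\le C(\sqrt q+M/\sqrt k).\tag{10}$$

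Each column of $H$ has the form $X^Ty$ with $\|y\|_2\le1$. By lemma 3(a) with $S$ empty, its $L_1$-norm is at most $2M/q$. Expression (6) now gives
$$q\sum_iH_{ji}^2\le2q+2M\sqrt{2/k}.\tag{11}$$

Put $q_0=c/L^2$ with $c$ small. For $q\le q_0$ and $C_2$ large, the right-hand sides of inequalities (10) and (11) are at most $1/L$. By lemma 2,
$$f(q)\le1/8\quad\Longrightarrow\quad f(q)\le1/10\qquad(0<q\le q_0).$$
The function $f$ is a polynomial with $f(0)=0$. By continuity, $f(q_0)\le1/10$.

*Step 2: raising the density to a constant.* Lemma 3(b) at $q_0$, together with assumption (9), gives $N_{jj}\le C/(C_2^2L^2)$ for all $j$. Now $\zeta-N\zeta\in V$ and $\sum_iN_{ji}^2=N_{jj}$. For any $q$, the maximal inequality for sub-Gaussian variables therefore gives
$$E\min_{v\in V}\|\zeta-v\|_\infty\le E\|N\zeta\|_\infty\le\{2\log(2p)\max_jN_{jj}\}^{1/2}\le1/100,$$
provided that $C_2$ is large. By inequality (8), $f(1/16)\le1/16+1/50<1/8$.

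A second application of lemma 3(b), now at $q=1/16$, gives $\eta\le\max_jN_{jj}\le CM^2/k$. Thus $M\ge c\sqrt{k\eta}$, and lemma 1 yields theorem 3.

### C.1. Proof of lemma 1

If $M=1$, take $\beta=\lambda e_1$ and $\varepsilon=\lambda x_1$. Then $\beta$ is a lasso solution, and the claim holds.

Otherwise $M=\|R\|_1$ for some $R=R_j^U$ with $\nu(U)\le3/8$. Choose $\sigma\in\{-1,1\}^U$ to agree with the signs of the non-zero components of $R$. Every null vector satisfies $\|z_U\|_1\le\frac35\|z_{U^c}\|_1$. Hence the linear functional $z_{U^c}\mapsto-\sigma^Tz_U$ is well defined and has norm at most $3/5$ with respect to the $L_1$-norm. By the Hahn–Banach theorem it is represented by a vector $\xi$ with $\|\xi\|_\infty\le3/5$. The vector $(\sigma,\xi)$ is orthogonal to the null space, so it equals $X^Tw$ for some $w$.

Take
$$Y=\lambda(w+\tfrac25XR),\qquad\beta=\tfrac25\lambda e_j,\qquad\varepsilon=Y-X\beta=\lambda\{w-\tfrac25(I_n-\Pi_U)x_j\}.$$
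The vector $\frac25\lambda R$ has residual $\lambda w$ and satisfies the lasso optimality conditions, so $\|\hat\beta_L\|_1=2\lambda M/5$.

On $U$ we have $x_i^T\varepsilon=\lambda\sigma_i$, and elsewhere $|x_i^T\varepsilon|\le\lambda(3/5+2/5)$. Thus $\beta$ is feasible for problem (2), and $\|\hat\beta_D\|_1\le2\lambda/5$.

### C.2. Proof of lemma 2

By inequality (8) we need a vector of $V$ that is uniformly close to $\zeta$. For incoherent designs, certificates for random signed supports were constructed by Tropp (2008) and Candes and Plan (2009). Here correlations may be of constant size, and we remove their effect by local corrections. Confining a local procedure by a percolation bound is an idea from the analysis of sparse graph codes; see Fawzi *et al.* (2018).

*Notation.* Put
$$a=1-\delta,\quad\tau=\frac1{100},\quad K=\Bigl\lceil2+\frac2{a\tau^2}\Bigr\rceil,\quad h=K\lceil\log_2(200Kp)\rceil,\quad\gamma=\frac{c_1}{(\log p)^2}.$$
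We choose $c_1$ small and then $C_1$ large. In particular, $\gamma h\le a/2$ and $L>\max(h,2/\gamma^2,200)$.

Obtain $A$ from $G$ by setting to 0 all entries of absolute value at most $\gamma$. Its diagonal entries are 1. By expression (6), each row of $A$ has at most $2/\gamma^2$ non-zero entries, with sum of squares at most 2.

Put $F=H-A$. Since $H_{jj}\ge1/2$, the hypothesis gives $q\le4/L$. Hence
$$|F_{ji}|\le2\gamma,\qquad q\sum_iF_{ji}^2\le18/L.\tag{12}$$

Join distinct indices $i$ and $i'$ if $A_{ji}A_{ji'}\ne0$ for some $j$. In particular they are joined if $A_{ii'}\neq0$. This graph has degrees at most $D=4/\gamma^4$. Call a non-empty connected set $B$ *dense* if $|B|\le K|B\cap T|$.

A given index lies in at most $(eD)^u$ connected sets of size $u$, and each of them is dense with probability at most $2^uq^{\lceil u/K\rceil}$. Put $\theta=(2eD)^Kq$, which is at most $1/2$ for large $C_1$. The sets through a given index with $\lceil u/K\rceil=v$ contribute total probability at most $K\theta^v$. Therefore
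$$\sum_{B\ni i}P(B\text{ is dense})\le2K\theta\quad\text{for every }i.\tag{13}$$
Let $\mathcal E$ be the event that every dense set has at most $h$ elements. It depends only on $T$, and the same count gives $P(\mathcal E^c)\le pK2^{-h/K}\le1/200$.

*Local corrections.* On $\mathcal E$, start from $\mu=0$. While some residual $\zeta_j-(A\mu)_j$ exceeds $\tau$ in absolute value, take the smallest such $j$ and add that residual to $\mu_j$.

Let $U$ consist of $T$ and all indices updated so far, and call its connected components *clusters*. For a cluster $B$, let $t_B=|B\cap T|$, let $n_B$ be the number of updates made in $B$, and put
$$\Phi_B=\zeta_B^T\mu_B-\tfrac12\mu_B^TA_{BB}\mu_B.$$
Since $A$ has no non-zero entries between different clusters, these three quantities add when clusters merge. An update raises $\Phi_B$ by half the squared residual, so $\Phi_B\ge n_B\tau^2/2$. An index with a non-zero residual belongs to, or is joined to, an existing cluster, so $t_B\ge1$.

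We claim that $n_B\le2t_B/(a\tau^2)$ at all times. This is true initially. If it holds before an update, then afterwards the affected cluster satisfies
$$|B|\le t_B+n_B\le t_B+1+2t_B/(a\tau^2)\le Kt_B.$$
So $B$ is dense and $|B|\le h\le k$. By condition (3), the eigenvalues of $A_{BB}$ are at least $a-\gamma h\ge a/2$. Hence
$$\Phi_B\le\sqrt{t_B}\,\|\mu_B\|_2-\tfrac a4\|\mu_B\|_2^2\le t_B/a,\tag{14}$$
which restores the claim.

It follows that the procedure stops and that every final cluster is dense. Since $\Phi_B\ge0$, inequality (14) also gives $\|\mu_B\|_2^2\le16h/a^2$. At termination $H\mu\in V$ and
$$\|\zeta-H\mu\|_\infty\le\tau+\|F\mu\|_\infty.\tag{15}$$

*Independent signs.* For each $j$, the indices $i$ in the final set $U$ with $A_{ji}\ne0$ lie in a single final cluster. So each residual involves at most one final cluster throughout the run.

Reversing the signs of $\zeta$ on one final cluster $B$ therefore leaves every absolute residual unchanged at every step. The same indices are updated, the same clusters result, and only the sign of $\mu_B$ changes. These reversals partition the sign vectors into classes. Conditionally on $T$ and on the class, the vectors $\mu_B$ carry independent fair signs.

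Put $Z_j=1_{\mathcal E}\sum_{i\in U}F_{ji}^2$ and $Z=\max_jZ_j$. By the Cauchy–Schwarz inequality on each cluster, $(F\mu)_j$ is conditionally sub-Gaussian with variance parameter at most $16hZ/a^2$. Hence
$$\{E(1_{\mathcal E}\|F\mu\|_\infty)\}^2\le32a^{-2}h\log(2p)\,E(Z).\tag{16}$$

*Bounding $E(Z)$.* Fix $j$, and put $b=4\gamma^2h$ and $\omega(B)=\sum_{i\in B}F_{ji}^2/b$. Then $\omega(B)\le1$ if $|B|\le h$. Apply $e^x\le1+2x$, valid on $[0,1]$, to each cluster and expand the product. This gives
$$\exp(Z_j/b)\le\sum_{\mathcal B}\prod_{B\in\mathcal B}2\omega(B)1_{\{B\text{ is dense}\}}.$$
The sum is over all families $\mathcal B$ of disjoint connected sets of size at most $h$, including the empty family. Disjoint sets are dense independently. By inequality (13),
$$E\exp(Z_j/b)\le\exp\Bigl\{2\sum_B\omega(B)P(B\text{ is dense})\Bigr\}\le\exp\Bigl(\frac{4K\theta}b\sum_iF_{ji}^2\Bigr).$$
Summing over $j$, and using Jensen's inequality and expression (12), we obtain
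$$E(Z)\le4\gamma^2h\log p+72K(2eD)^K/L.$$

Since $h\le C\log p$, the right-hand side of inequality (16) is at most $Cc_1^2+C(\log p)^2D^K/L$. This is below $10^{-4}$ when $c_1$ is small and $C_1$ is then large.

Use $v=H\mu$ on $\mathcal E$ and $v=0$ off it. Inequalities (8) and (15) give
$$f(q)\le\frac4L+2\Bigl(\frac1{200}+\frac1{100}+\frac1{100}\Bigr)\le\frac1{10}.$$

### C.3. Proof of lemma 3

(a) Put $U=T\cup S$. If $i\in U$ then $\Gamma^U_{ji}=0$. If $i\notin U$ and $\mathcal G$ holds, then $\nu(U\cup\{i\})\le3/8$ and $0<\Gamma_{ii}^U\le1$. The formula for a partial regression coefficient gives
$$|\Gamma^U_{ji}|=\Gamma^U_{ii}\,|R^{U\cup\{i\}}_{ji}|\le|R^{U\cup\{i\}}_{ji}|.$$
For any set $T_0$ not containing $i$, we have $P(T=T_0)\le q^{-1}P(T=T_0\cup\{i\})$. Consequently
$$E(1_{\mathcal G}|\Gamma^{T\cup S}_{ji}|)\le q^{-1}E\bigl(1_{\{\nu(T\cup S)\le3/8\}}|R^{T\cup S}_{ji}|\bigr).$$
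Summing over $i$ and using the definition of $M$ proves part (a).

(b) Suppose that $\nu(U)\le3/8$ and $j\notin U$. Inequality (7), applied to $e_j-R_j^U$, gives
$$1\le C\{(\Gamma^U_{jj})^{1/2}+2M/\sqrt k\}.$$
By assumption (9), $\Gamma^U_{jj}\ge c$.

Let $z=Ne_j$, so that $z_j=\|z\|_2^2=N_{jj}$. Let $S$ index the $s$ components of $z$, other than $z_j$, that are largest in absolute value. Then $|z_i|\le\sqrt{N_{jj}/s}$ outside $S\cup\{j\}$.

The vector $v=E(1_{\mathcal G}\Gamma^{T\cup S}e_j)$ lies in $V$ and vanishes on $S$. By part (a), $\|v\|_1\le M/q$. Moreover $v_j\ge c\,P(\mathcal G,\ j\notin T)\ge c/4$. Since $v^Tz=0$,
$$\frac c4N_{jj}\le v_jz_j=-\sum_{i\notin S\cup\{j\}}v_iz_i\le\frac Mq\sqrt{N_{jj}/s}.$$
As $s\ge ck$, part (b) follows.

## Appendix D: Proof of theorem 4

Over mutually orthogonal copies of a design both problems separate and both norms add. Taking such copies therefore preserves $\kappa$, $\eta$ and condition (3), and it is enough to construct one block.

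We begin with a standard construction. Fix $\ell\ge2$. There is a $c'\in(0,1)$, depending only on $\delta$ and $\ell$, with the following property. For every $d$, some union $W=(O_1,\dots,O_\ell)$ of orthogonal $d\times d$ matrices satisfies condition (3) with order $h=\max(1,\lfloor c'd\rfloor)\ge c'd/2$.

This is trivial if $h=1$. Otherwise take the $O_a$ independent and Haar distributed. For unit vectors $x$ and $y$, and $a\ne a'$,
$$P\{|x^TO_a^TO_{a'}y|>\delta/(2\ell)\}\le2\exp\{-d\delta^2/(8\ell^2)\}.$$
The unit spheres of the $h$-dimensional coordinate subspaces have $\frac14$-nets with at most $(9ed/h)^h$ points in total. For small $c'$, a union bound shows that, with positive probability, every $h\times h$ submatrix of every $O_a^TO_{a'}$ has norm at most $\delta/\ell$. This implies the property.

In both parts below we scale so that $\lambda=1$. We write $\beta=\hat\beta_L$, $b=\hat\beta_D$, $\xi=X^T(Y-X\beta)$ and $\xi'=X^T(Y-Xb)$. Then
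$$G(\beta-b)=\xi'-\xi,\qquad\|\xi\|_\infty\le1,\quad\|\xi'\|_\infty\le1,\qquad\xi_i=\operatorname{sgn}(\beta_i)\ \text{ if }\beta_i\ne0.\tag{17}$$

*Part (b).* Take $X=W$ with $d=\lceil2k/c'\rceil$. Expression (17) gives $\beta^TG(\beta-b)\le0$, so $\|X\beta\|_2\le\|Xb\|_2\le\|b\|_1$. Since $X$ contains an orthonormal basis, $\|Y-X\beta\|_2\le\sqrt d$. Hence
$$\|\beta\|_1=(Y-X\beta)^TX\beta\le\sqrt d\,\|b\|_1.$$

*Part (a).* Take
$$\ell=\lceil2/\delta\rceil,\qquad t=\lfloor1/(\ell\eta_0)\rfloor\ge1,\qquad d=\lceil2k/(c't)\rceil,\qquad m=\ell dt.$$
The $m\times m$ matrix
$$N=(W^TW/\ell)\otimes(\mathbf 1_t\mathbf 1_t^T/t)$$
is a projection of rank $d$. Its diagonal entries all equal $\eta=d/m=1/(\ell t)$, which lies in $[\eta_0,2\eta_0]$. Note that $d\le1+Ck\eta$ and $m\le1/\eta_0+Ck$. Let $X$ have Gram matrix $(I_m-N)/(1-\eta)$. Its columns have unit length and its null space is the range of $N$.

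A unit vector in this range has the form $y\otimes\mathbf 1_t/\sqrt t$, where $y$ is a unit vector in the row space of $W$. Its $ht$ largest squared components have the same sum as the $h$ largest squared components of $y$. That sum is at most $(1+\delta)/\ell\le2/\ell$. So the principal submatrices of $G$ of order $ht$ have eigenvalues in
$$[1-2/\ell,\ \ell/(\ell-1)]\subset[1-\delta,1+\delta].$$
Thus condition (3) holds with order $ht\ge\max(k,cm)$. Applying inequality (7) with this order, we find that every null vector satisfies
$$\|z\|_\infty\le\sqrt{d/m}\,\|z\|_2\le C\sqrt d\,\|z\|_1/m.\tag{18}$$

Multiplying $X$ by a scalar does not change $\kappa$, so we may now take $G=I_m-N$. Put $z=N(\beta-b)$. By expression (17), $\beta=b+z+\xi'-\xi$, and
$$|\beta_i|\le\xi_i(b_i+z_i)\quad\text{whenever }\beta_i\ne0.\tag{19}$$
Hence $\beta_i=(1-\theta_i)(b_i+z_i)$ for some $\theta_i\in[0,1]$, where we take $\theta_i=1$ if $\beta_i=0$. In particular, $\|\beta\|_1\le\|b\|_1+\|z\|_1$.

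The vector $z$ is orthogonal to $\xi$ and $\xi'$, and so to $b+z-\beta$. Therefore
$$\sum_{i:\beta_i=0}z_i^2\le\sum_i\theta_iz_i^2=-\sum_i\theta_iz_ib_i\le\|z\|_\infty\|b\|_1.\tag{20}$$

Since $\xi^Tz=0$ and $\|\xi\|_\infty\le1$, the indices with $\xi_iz_i\ne|z_i|$ carry at least half of $\|z\|_1$. If such an index has $\beta_i\ne0$, then $\xi_i=-\operatorname{sgn}(z_i)$, and inequality (19) gives $|z_i|\le|b_i|$. It follows that
$$\sum_{i:\beta_i=0}|z_i|\ge\tfrac12\|z\|_1-\|b\|_1.$$
If $\|z\|_1>4\|b\|_1$, the Cauchy–Schwarz inequality and inequalities (18) and (20) give
$$\frac{\|z\|_1^2}{16m}\le\frac{C\sqrt d}m\,\|z\|_1\|b\|_1.$$
In either case $\|z\|_1\le C\sqrt d\,\|b\|_1$. Thus $\kappa(X)\le C\sqrt d\le C\{1+\sqrt{k\eta}\}$.

## References

Asif, M. S. and Romberg, J. (2010) On the LASSO and Dantzig selector equivalence. In *Proc. 44th Conf. Information Sciences and Systems*, Princeton.

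Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009) Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, **37**, 1705–1732.

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*. Oxford: Oxford University Press.

Broadie, M. N. (1985) A theorem about antiprisms. *Lin. Alg. Applic.*, **66**, 99–111.

Candes, E. and Plan, Y. (2009) Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.*, **37**, 2145–2177.

Candes, E. and Tao, T. (2007) The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.*, **35**, 2313–2351.

Dobbins, M. G. (2017) Antiprismless, or: reducing combinatorial equivalence to projective equivalence in realizability problems for polytopes. *Discr. Computnl Geom.*, **57**; arXiv:1307.0071.

Duan, J., Soussen, C., Brie, D., Idier, J. and Wang, Y.-P. (2012) On LARS/homotopy equivalence conditions for over-determined LASSO. *IEEE Signal Process. Lett.*, **19**, 894–897.

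Fawzi, O., Grospellier, A. and Leverrier, A. (2018) Efficient decoding of random errors for quantum expander codes. In *Proc. 50th ACM Symp. Theory of Computing*, pp. 521–534.

Fukuda, K. and Weibel, C. (2007) $f$-vectors of Minkowski additions of convex polytopes. *Discr. Computnl Geom.*, **37**, 503–516.

James, G. M., Radchenko, P. and Lv, J. (2009) DASSO: connections between the Dantzig selector and lasso. *J. R. Statist. Soc.* B, **71**, 127–142.

Juditsky, A. and Nemirovski, A. (2011) On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. *Math. Programming*, **127**, 57–88.

Meinshausen, N., Rocha, G. and Yu, B. (2007) A tale of three cousins: Lasso, L2Boosting and Dantzig. *Ann. Statist.*, **35**, 2373–2384.

Tibshirani, R. (1996) Regression shrinkage and selection via the lasso. *J. R. Statist. Soc.* B, **58**, 267–288.

Tropp, J. A. (2004) Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory*, **50**, 2231–2242.

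Tropp, J. A. (2008) On the conditioning of random subdictionaries. *Appl. Computnl Harm. Anal.*, **25**, 1–24.

Zhang, T. (2009) Some sharp performance bounds for least squares regression with $L_1$ regularization. *Ann. Statist.*, **37**, 2109–2144.
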